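# Foundations for Approximately Bayesian Updating

Claude

*Autonomous unpublished manuscript*

Current Version: January 2027

**Abstract.** Shmaya and Yariv (2008) showed that an agent looks Bayesian when each of her predictions lies in the convex hull of those that may follow it. We prove a sharp quantitative form of their theorem. Suppose each prediction is within $\varepsilon$, in total variation, of the convex hull of the predictions at the leaves of every sub-tree rooted at it. With $k$ states, a single prior then reproduces all predictions to within $7(\varepsilon\log k)^{1/3}$ and gives every history positive probability. The bound holds for an infinite horizon and for any pattern of missing observations. For $k\ge3$ and horizon $T$, the worst-case error equals $\min\{1,\,T\varepsilon,\,(\varepsilon\log k)^{1/3}\}$ up to universal constants. For two states the error is exactly half the largest violation. For general state spaces, we characterize the convex sets of beliefs on which small violations imply small errors.

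**JEL classification:** D01, D80, D83.

**Keywords:** Bayesian Updating, Convex Hull Test, Stability.

## 1. Introduction

### 1.1 Overview

Reported beliefs are rounded and noisy, so even a Bayesian subject may fail an exact test of Bayesian behavior. Shmaya and Yariv (2008) found the exact test for an observer who does not know the subject's theory of the signals: each prediction should be a convex combination of the predictions that can follow it. Their theorem says nothing about a subject who narrowly fails. This paper determines how far from Bayesian such a subject can be.

Consider a doctor who revises the probability of a disease as laboratory results arrive. Suppose she adds one percentage point after every result, whatever it shows. Each report misses the convex hull of the next ones by a single point. Yet she is certain to have moved by fifty points after fifty results, and no Bayesian comes close to doing that. To expose her, we must compare a report with the reports made at later stopping times, that is, at the leaves of a *sub-tree*. Could a subtler agent nearly pass all these comparisons and still be far from Bayesian?

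With finitely many states she cannot. If there are $k$ states and no sub-tree reveals a violation larger than $\varepsilon$, our main result places the agent within $7(\varepsilon\log k)^{1/3}$ of one Bayesian, at all histories simultaneously. Neither the horizon nor the number of possible signals enters the bound.

The cube root comes from a trade-off. We ignore movements of beliefs smaller than some $\rho$, at a cost of order $\rho$. A Bayesian can expect only about $(\log k)/\rho^2$ larger movements, and repairing each of them costs $\varepsilon$. The total, $\rho+\varepsilon(\log k)/\rho^2$, is smallest when $\rho$ is of order $(\varepsilon\log k)^{1/3}$.

This rate cannot be improved. We find the order of the worst-case error jointly in $\varepsilon$, $k$ and the horizon. The cube root is already needed for three states, while the relation is linear for two. With infinitely many states, an agent can come arbitrarily close to passing every test and stay a fixed distance from all Bayesians. We identify exactly the convex sets of beliefs on which this happens.

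### 1.2 Related Literature

The model and the sub-tree test are due to Shmaya and Yariv (2008), whose Theorems 1 and 2 treat the case $\varepsilon=0$. Shmaya and Yariv (2016) study how a subject's conjectures about the experiment affect what can be tested. Bajgiran and Owhadi (2021) show that a strict convex hull condition suffices when predictions are given for all nonempty subsets of a finite set and are not collinear. These results concern exact rationalization.

The convex hull condition parallels the no-arbitrage condition of Harrison and Pliska (1981), and a nearby Bayesian rule parallels a consistent price system (Jouini and Kallal, 1995). For a finite horizon, Rokhlin (2006) decides by a backward recursion whether a martingale can be selected from prescribed convex sets. The recursion does not relate the size of those sets to violations of the convex hull condition. Acciaio, Backhoff-Veraguas, and Pammer (2022) characterize when a process has drift at most $\varepsilon$ per period under some equivalent measure. Over $T$ periods, this puts it within $T\varepsilon$ of a martingale. Rygiel and Stettner (2017) study arbitrage by simple strategies under bid and ask prices. We know of no earlier horizon-free bound for three or more states, and of no matching lower bound.

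Andrews and Sarkar (2026) use the duality between Dutch books and the distance to coherence for static forecasts. Reason, Shirvaikar, van der Wilk, and Holmes (2026) measure the dynamic incoherence of a forecaster who also predicts her next observations. Our agent reports nothing about future signals.

We borrow two devices. The first is to sample a process when it leaves a small ball and to retire it when it can stay inside. This is taken from Guasoni, Rásonyi, and Schachermayer (2008); see also Kabanov and Stricker (2008) and Bender, Pakkanen, and Sayit (2015). Their processes are continuous and can always stay put, whereas ours can jump and can be forced to move. The second is the entropy bound on the movement of posteriors, used for instance by Neyman (2013). Augenblick and Rabin (2021) base tests of rationality on its quadratic analogue.

### 1.3 Structure of the Paper

Section 2 sets up the model, and Section 3 states and proves the main result. Section 4 treats two states. Section 5 finds the worst-case error for three or more states, and Section 6 turns to general state spaces. Section 7 concludes. The remaining proofs are in the Appendix.

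## 2. The Model

States of nature form a standard Borel space $K$. Signals form a finite set $S$ with $|S|\ge2$. A *history* is an element of $S^*=\bigcup_{n\ge0}S^n$, and a *path* is an element of $S^\infty$. We write $r\preceq h$ if $h$ extends or equals $r$, and $r\prec h$ if in addition $h\ne r$. The length of $h$ is $|h|$.

An *updating rule* is a map $\sigma:A\to\Delta(K)$, where $A\subseteq S^*$ is a nonempty set of *observed* histories. The rule is *complete* if $A=S^*$. A complete rule is *sound* if
$$\sigma[h]\in\operatorname{Conv}\{\sigma[hs]\mid s\in S\}\quad\text{for every }h.$$

A *theory* is a probability measure $\mu$ on $K\times S^\infty$. We write $\mu(h)$ for the probability that the path passes through $h$. When $\mu(h)>0$, the posterior on $K$ is $\mu(\cdot|h)$. The theory is *positive* if $\mu(h)>0$ for all $h$. We will use the following half of Theorem 1 of Shmaya and Yariv (2008):

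> If $\sigma$ is sound, some theory $\mu$ satisfies $\mu(\cdot|h)=\sigma[h]$ whenever $\mu(h)>0$.

Finite signed measures on $K$ carry the norm $\|\nu\|=\frac12|\nu|(K)$. For beliefs $p$ and $q$, this gives $\|p-q\|=\sup_B|p(B)-q(B)|$.

A *cut* of $r$ is a set $L$ of histories $l\succeq r$ such that each path through $r$ passes through exactly one member of $L$. Cuts are finite, since $S^\infty$ is compact. A pair $(r,L)$ is an *observed sub-tree* if $r\in A$ and $L\subseteq A$ is a cut of $r$.

**Definition (Violation and Distance)** *The violation of $\sigma$ and its distance from Bayesian updating are*
$$e(\sigma)=\sup_{(r,L)}\operatorname{dist}\big(\sigma[r],\operatorname{Conv}\{\sigma[l]\mid l\in L\}\big),\qquad d(\sigma)=\inf_{\mu}\ \sup_{h\in A}\|\sigma[h]-\mu(\cdot|h)\|,$$
*where $(r,L)$ ranges over observed sub-trees and $\mu$ over positive theories.*

Since $\mu$ must be positive, no report can be excused by giving its history probability zero.

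Let $D(p\|\pi)$ denote relative entropy, with natural logarithms. The *information radius* of $\sigma$ is
$$I(\sigma)=\inf_{\pi\in\Delta(K)}\ \sup_{h\in A}D(\sigma[h]\|\pi).$$
When $K$ is finite, the uniform $\pi$ gives $I(\sigma)\le\log|K|$.

## 3. Main Result

The violation concerns one sub-tree at a time, and different sub-trees may use incompatible weights. The distance asks for one theory that fits every report. The first quantity nevertheless controls the second.

**Theorem 1** *Let $\sigma:A\to\Delta(K)$ be an updating rule.*

1. *$d(\sigma)\ge e(\sigma)/2$.*
2. *If $I(\sigma)<\infty$, then $d(\sigma)\le7\,\big(e(\sigma)I(\sigma)\big)^{1/3}$. In particular, for finite $K$,*
$$d(\sigma)\le7\,\big(e(\sigma)\log|K|\big)^{1/3}.$$

We use three lemmas, which are proved in the Appendix. The first lets us build a separate theory from each starting point and disregard its null histories. Call $\mu$ a *$\delta$-local theory at $r$* if $\mu(r)=1$ and $\|\mu(\cdot|g)-\sigma[g]\|\le\delta$ for every observed $g\succeq r$ with $\mu(g)>0$.

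**Lemma 1 (Patching)** *If there is a $\delta$-local theory at every $r\in A$, then $d(\sigma)\le\delta$.*

The second restates the test in terms of paths. Let $U$ be the set of linear functionals of norm at most one on the signed measures. By the Hahn–Banach theorem, for every finite nonempty set $F$,
$$\operatorname{dist}(p,\operatorname{Conv}F)=\sup_{u\in U}\Big(u(p)-\max_{q\in F}u(q)\Big).\tag{1}$$

**Lemma 2 (Paths)** *Let $\varepsilon\ge0$. Then $e(\sigma)\le\varepsilon$ if and only if, for every $r\in A$ and $u\in U$, there is a path through $r$ on which every observed $h\succeq r$ satisfies $u(\sigma[h])\ge u(\sigma[r])-\varepsilon$.*

The third is the standard entropy bound. A *finite martingale* is a martingale $M_0,\dots,M_t$ of beliefs on a finite probability space.

**Lemma 3 (Movement)** *If all values $p$ of a finite martingale satisfy $D(p\|\pi)\le I$ for one $\pi$, then $\mathbb E\sum_{j<t}\|M_{j+1}-M_j\|^2\le I/2$.*

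The main step turns a bound on the movement of martingales into a bound on $d$. The parameter $\gamma$ will be needed only in Section 6.

**Proposition 1** *Let $\gamma\ge0$ and $V>0$. Suppose that every finite martingale with values in $\operatorname{Conv}\sigma(A)$ satisfies*
$$\mathbb E\sum_{j<t}\big(\|M_{j+1}-M_j\|-\gamma\big)_+^2\le V.\tag{2}$$
*Then for every real $N>0$,*
$$d(\sigma)\le2\gamma+(5N+2)\,e(\sigma)+2\sqrt{V/N}.\tag{3}$$

**Proof.** Put $\varepsilon=e(\sigma)$ and
$$\rho=\gamma+(2N+1)\varepsilon+\sqrt{V/N}.$$
The right side of (3) equals $2\rho+N\varepsilon$. By Lemma 1, it suffices to construct a $(2\rho+N\varepsilon)$-local theory at each observed history.

*Step 1: A Markov chain on $A$.* Call $x\in A$ *quiet* if there is a path $\omega_x$ through $x$ on which every observed $h\succeq x$ satisfies $\|\sigma[h]-\sigma[x]\|\le\rho$. Fix one such path for each quiet $x$. Call the other observed histories *active*.

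Let $x$ be active. The minimal observed histories $l\succ x$ with $\|\sigma[l]-\sigma[x]\|>\rho$ form a cut $L(x)$ of $x$. For $l\in L(x)$, let $l^-$ be the last observed history strictly before $l$. It may equal $x$. By the minimality of $l$,
$$\|\sigma[g]-\sigma[x]\|\le\rho\quad\text{for all observed }g\text{ with }x\preceq g\preceq l^-.\tag{4}$$
We can therefore choose $\theta_{x,l}\in[0,1]$ so that
$$y_{x,l}=(1-\theta_{x,l})\,\sigma[l^-]+\theta_{x,l}\,\sigma[l]\quad\text{satisfies}\quad\|y_{x,l}-\sigma[x]\|=\rho.\tag{5}$$

Given $u\in U$, the path through $x$ supplied by Lemma 2 passes through some $l\in L(x)$, and hence through $l^-$. For this $l$ we have $u(y_{x,l})\ge u(\sigma[x])-\varepsilon$. By (1), there is a distribution $\lambda_x$ on $L(x)$ with
$$\Big\|\sum_l\lambda_x(l)\,y_{x,l}-\sigma[x]\Big\|\le\varepsilon.$$

Define a chain $X_0\preceq X_1\preceq\cdots$ as follows. Quiet histories are absorbing. At an active $x$, draw a leaf $l$ from $\lambda_x$. Then move to $l$ with probability $\theta_{x,l}$, and to $l^-$ otherwise. For active $x$,
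$$\big\|\mathbb E_x\sigma[X_1]-\sigma[x]\big\|\le\varepsilon,\qquad\mathbb E_x\big\|\sigma[X_1]-\sigma[x]\big\|\ge\rho.\tag{6}$$
The second inequality follows from (5) and the convexity of the norm.

*Step 2: The chain stops quickly.* Let
$$a_t(x)=\sum_{j<t}\mathbb P_x(X_j\text{ is active}),\qquad v_t(x)=\mathbb E_x\sigma[X_t].$$
Summing the first inequality of (6) along the chain gives
$$\|v_t(x)-\sigma[x]\|\le\varepsilon\,a_t(x).\tag{7}$$

We show by induction on $t$ that $a_t(x)\le N$ for all $x$. This is clear for $t=0$. Suppose it holds for all times before $t$. Then $a_t\le a_{t-1}+1\le N+1$. Start the chain at $x$ and set $M_j=v_{t-j}(X_j)$ for $0\le j\le t$. This is a finite martingale in $\operatorname{Conv}\sigma(A)$. By (7), for $j<t$,
$$\|M_j-\sigma[X_j]\|\le(N+1)\varepsilon,\qquad\|M_{j+1}-\sigma[X_{j+1}]\|\le N\varepsilon.$$
Whenever $X_j$ is active, the second inequality of (6) therefore gives
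$$\mathbb E\big(\|M_{j+1}-M_j\|\,\big|\,X_0,\dots,X_j\big)\ge\rho-(2N+1)\varepsilon=\gamma+\sqrt{V/N}.$$
The function $z\mapsto(z-\gamma)_+^2$ is convex and nondecreasing. By Jensen's inequality, the left side of (2) is at least $a_t(x)V/N$. Thus $a_t(x)\le N$, which completes the induction.

The first time $\zeta$ at which the chain is quiet consequently has mean at most $N$. In particular, it is finite almost surely. Put $v(x)=\mathbb E_x\sigma[X_\zeta]$. Since $\|v(x)-v_t(x)\|\le\mathbb P_x(\zeta>t)\to0$, (7) yields
$$\|v(x)-\sigma[x]\|\le N\varepsilon\quad\text{for every }x\in A.\tag{8}$$

*Step 3: The local theory.* Fix $r\in A$ and run the chain from $r$. Let the signals follow the path $\omega_{X_\zeta}$, and draw the state from $\sigma[X_\zeta]$. Let $\mu$ be the resulting theory. Then $\mu(r)=1$ and $\mu(\cdot|r)=v(r)$, so (8) gives the required bound at $r$.

Now let $g\succ r$ be observed, with $\mu(g)>0$. If the signals pass through $g$, then either $X_\zeta\prec g$, or there is a unique $j$ with $X_j\prec g\preceq X_{j+1}$. In the latter case, the leaf $l$ drawn at step $j$ satisfies $g\preceq l^-$ or $g=l$, because $g$ is observed. Up to a null set, the event that the signals pass through $g$ is thus a countable disjoint union of events of three kinds.

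*Case 1: $X_\zeta=x$, where $x\prec g$ and $g$ lies on $\omega_x$.* Given this event, the state has distribution $\sigma[x]$, which is within $\rho$ of $\sigma[g]$.

*Case 2: $X_j=x$ is active and $l$ is drawn at step $j$, where $x\prec g\preceq l^-$.* The signals pass through $g$ whether the chain moves to $l^-$ or to $l$. By the Markov property, the conditional distribution of the state is
$$(1-\theta_{x,l})\,v(l^-)+\theta_{x,l}\,v(l).$$
By (8), it is within $N\varepsilon$ of $y_{x,l}$. By (4) and (5), $y_{x,l}$ is within $2\rho$ of $\sigma[g]$.

*Case 3: $X_j=x$ is active, the leaf $g$ is drawn at step $j$, and $X_{j+1}=g$.* The conditional distribution of the state is $v(g)$, which is within $N\varepsilon$ of $\sigma[g]$.

The posterior $\mu(\cdot|g)$ is an average of these conditional distributions. It is therefore within $2\rho+N\varepsilon$ of $\sigma[g]$. ■

**Proof of Theorem 1.** Let $\mu$ be a positive theory and $(r,L)$ an observed sub-tree. Then
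$$\mu(\cdot|r)=\sum_{l\in L}\frac{\mu(l)}{\mu(r)}\,\mu(\cdot|l).$$
If each report is within $\delta$ of the corresponding posterior, the same weights place $\sigma[r]$ within $2\delta$ of $\operatorname{Conv}\{\sigma[l]\mid l\in L\}$. This proves part 1.

For part 2, write $\varepsilon=e(\sigma)$ and $I=I(\sigma)$. Relative entropy is convex, so a bound on $D(\cdot\|\pi)$ over $\sigma(A)$ also holds over its convex hull. Applying Lemma 3 and taking the infimum over $\pi$, we obtain (2) with $\gamma=0$ and any $V>I/2$. Hence
$$d(\sigma)\le(5N+2)\varepsilon+\sqrt{2I/N}\quad\text{for all }N>0.$$
If $\varepsilon=0$, let $N\to\infty$.

Suppose $\varepsilon>0$. Pinsker's inequality, $2\|p-\pi\|^2\le D(p\|\pi)$, bounds the diameter of $\sigma(A)$ by $\sqrt{2I}$. Thus $\varepsilon^2\le2I$. With $\eta=(\varepsilon I)^{1/3}$, this reads $\varepsilon\le2^{1/3}\eta$. Taking $N=\eta/(4\varepsilon)$ gives
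$$d(\sigma)\le\Big(\tfrac54+2^{4/3}+\sqrt8\Big)\eta<7\eta.\qquad■$$

When the violation is zero, the theorem of Shmaya and Yariv takes the following form. It needs no assumption on $I(\sigma)$ and no proviso about null histories.

**Corollary (Exact Case)** *For a complete rule $\sigma$, the following are equivalent: $\sigma$ is sound; $d(\sigma)=0$; $e(\sigma)=0$.*

**Proof.** If $\sigma$ is sound, their theorem applied to $h\mapsto\sigma[rh]$ gives a $0$-local theory at each $r$. Then $d(\sigma)=0$ by Lemma 1. Part 1 of Theorem 1 shows that $d(\sigma)=0$ implies $e(\sigma)=0$. Finally, $e(\sigma)=0$ implies soundness, because the immediate successors of $r$ form a cut and the convex hull of a finite set is closed. ■

**Experimentation.** Suppose there are $k\ge2$ states and $d(\sigma)>\delta$. Theorem 1 guarantees a single finite sub-tree with a violation greater than $\delta^3/(343\log k)$. Sub-trees of depth one would not suffice. The two-state rule $\sigma[h](1)=\min\{1,\varepsilon|h|\}$ violates each of them by at most $\varepsilon$, yet it has $e(\sigma)=1$ and so $d(\sigma)\ge1/2$.

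**Dutch Books.** By (1), $e(\sigma)$ is the supremum of the sure gains from selling the agent one bet with payoffs in $[0,1]$ and buying it back at a stopping time, both at her own prices. Theorem 1 says that an agent who is far from Bayesian can be exploited by one such round trip.

## 4. Two States

With two states, the lower bound in Theorem 1 is always attained.

**Theorem 2 (Two States)** *If $|K|=2$, every updating rule satisfies $d(\sigma)=e(\sigma)/2$.*

The proof, in the Appendix, adapts the interval recursion that is familiar from martingale selection (Rokhlin, 2006). It rests on the fact that pairwise intersecting intervals have a common point. The next section shows that no linear bound survives the addition of a third state.

## 5. Three or More States

We begin with an agent whose belief in one state drifts upward, although no sub-tree reveals more than two periods of the drift.

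**Example** Fix integers $m\ge1$ and $n\ge2$, and a number $\beta>0$ with $\beta mn^2\le1/2$. The state space is $K_m=\{0,1\}^m\cup\{\star\}$. Write $o=(0,\dots,0)$, and let $\mathbf 1_z$ be the point mass at $z$. Split $S$ into two nonempty classes, *up* and *down*.

The agent learns the $m$ bits one after another. Her *position* is a pair $(b,j)$, where $b$ lists the bits learned so far and $|j|<n$. She starts at $(\varnothing,0)$. An up signal raises $j$ by one, and a down signal lowers it by one. We identify $(b,n)$ with $(b1,0)$ and $(b,-n)$ with $(b0,0)$. Once $|b|=m$, the position is *terminal* and never changes. The other positions are *running*.

Let $x(b,j)$ be the product measure on $\{0,1\}^m$ under which the first $|b|$ bits equal $b$, the next bit (if any) is $1$ with probability $\frac12+\frac j{2n}$, and the later bits are fair. Let $\phi(b,j)=|b|n^2+j^2$. Both definitions respect the identifications. The prediction at $(b,j)$ is
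$$\tfrac12x(b,j)+\tfrac12\mathbf 1_o+\beta\,\phi(b,j)\,(\mathbf 1_\star-\mathbf 1_o).$$
Call this complete rule $\sigma_{m,n,\beta}$. It has three properties.

(a) At a running position, the average of the two possible next predictions is at distance $\beta$ from the current one. Indeed, $x$ is affine in $j$, while $\phi$ rises by one on average.

(b) From a running position, each signal moves the prediction by at least $1/(4n)$. To see this, merge $\star$ with $o$, which cannot increase distances, and consider the bit being learned.

(c) The probability of $\star$ is $0$ at the start and $\beta mn^2$ at every terminal position.

The signals could alternate forever, and this possibility hides the drift from every sub-tree. But a Bayesian whose beliefs move as in (b) cannot expect them to alternate for long. She must expect to reach a terminal position, and so must anticipate the rise in (c).

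**Lemma 4 (Hidden Drift)** *Let $128mn^2\le T\le\infty$, and let $\sigma$ be the restriction of $\sigma_{m,n,\beta}$ to histories of length at most $T$. For any state space containing $K_m$,*
$$e(\sigma)\le2\beta\qquad\text{and}\qquad d(\sigma)\ge\min\Big\{\frac1{16n},\ \frac{\beta mn^2}4\Big\}.$$

Suitable choices of $m$ and $n$ give the order of the worst case in all parameters at once. Below, $\log|K|=\infty$ when $K$ is infinite.

**Theorem 3 (Worst Case)** *Let $|K|\ge3$, $T\in\{1,2,\dots,\infty\}$ and $0<\varepsilon\le1$. Put*
$$\Psi=\min\big\{1,\ T\varepsilon,\ (\varepsilon\log|K|)^{1/3}\big\}.$$
*As $\sigma$ ranges over the rules defined on the histories of length at most $T$,*
$$\frac{\Psi}{3000}\ \le\ \sup\{d(\sigma)\mid e(\sigma)\le\varepsilon\}\ \le\ 7\Psi.$$

Thus neither the exponent $1/3$ nor the factor $(\log|K|)^{1/3}$ in Theorem 1 can be improved.

## 6. General State Spaces

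When both $K$ and the horizon are infinite, Theorem 3 gives rules with arbitrarily small violations whose distance stays bounded away from zero. Some restriction on beliefs is then necessary. A bound on the information radius is sufficient, and we now give the exact condition.

Say that the test is *robust on* $C\subseteq\Delta(K)$ if for every $\delta>0$ there is $\varepsilon>0$ such that every rule with values in $C$ and $e(\sigma)\le\varepsilon$ has $d(\sigma)\le\delta$.

**Theorem 4 (General States)** *Let $C\subseteq\Delta(K)$ be nonempty and convex. The test is robust on $C$ if and only if $C$ is uniformly countably additive, that is,*
$$\lim_{i\to\infty}\ \sup_{p\in C}p(B_i)=0\quad\text{for every sequence of disjoint Borel sets }B_1,B_2,\dots\tag{9}$$

Robustness therefore fails exactly when there are infinitely many mutually exclusive hypotheses, each of which receives at least some fixed probability under a belief in $C$. Sufficiency follows from Proposition 1, and necessity from embedding the Example in $C$.

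## 7. Conclusions

The convex hull test measures how far an agent is from Bayesian updating, provided it is applied to all sub-trees. With two states the measurement is exact. With $k\ge3$ states, a violation of $\varepsilon$ is compatible with a distance of order $(\varepsilon\log k)^{1/3}$, capped at one, and with no larger distance, however long the signal sequences are.

We have not optimized the constants. We have also kept to signals from a finite set that arrive in sequence. Whether similar bounds hold for predictions conditioned on overlapping events is left open.

## Appendix

**Proof of Lemma 1.**

For $r\in A$, let $\mu_r$ be a $\delta$-local theory at $r$. Such a theory also exists for $r\notin A$. If $r$ has no observed extension, any theory with $\mu_r(r)=1$ will do. Otherwise, take a minimal observed extension $r'$ and set $\mu_r=\mu_{r'}$. An observed $g\succeq r$ with $\mu_r(g)>0$ is comparable with $r'$, so $g\succeq r'$ by minimality, and the required bound holds at $g$.

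Fix $a\in(0,1)$. Let $c_r=(a/|S|)^{|r|}$ and
$$\mu=(1-a)\sum_{r\in S^*}c_r\mu_r.$$
This is a theory, and it is positive because $\mu_g(g)=1$ for all $g$.

For $g\in A$, the posterior $\mu(\cdot|g)$ averages the posteriors $\mu_r(\cdot|g)$ with weights proportional to $c_r\mu_r(g)$. Only histories $r$ comparable with $g$ contribute. Those with $r\preceq g$ give posteriors within $\delta$ of $\sigma[g]$ and have total weight at least $c_g$. Those with $r\succ g$ have total weight $c_g\,a/(1-a)$, so their share is at most $a$. Hence $\|\mu(\cdot|g)-\sigma[g]\|\le\delta+a$. Let $a\to0$. ■

**Proof of Lemma 2.**

Suppose the paths exist. Every path through $r$ meets every cut of $r$, so (1) gives $e(\sigma)\le\varepsilon$.

Conversely, suppose there is no such path for some $r$ and $u$. Then the minimal observed histories $l\succeq r$ with $u(\sigma[l])<u(\sigma[r])-\varepsilon$ form a cut of $r$. The cut is finite, so (1) gives $e(\sigma)>\varepsilon$. ■

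**Proof of Lemma 3.**

For a finite mixture $p=\sum_i\lambda_ip_i$ with positive weights,
$$\sum_i\lambda_iD(p_i\|\pi)=D(p\|\pi)+\sum_i\lambda_iD(p_i\|p).$$
Apply this at each step of the martingale. Together with Pinsker's inequality, it gives
$$2\,\mathbb E\sum_{j<t}\|M_{j+1}-M_j\|^2\le\mathbb E\sum_{j<t}D(M_{j+1}\|M_j)=\mathbb E\,D(M_t\|\pi)-\mathbb E\,D(M_0\|\pi)\le I.\qquad■$$

**Proof of Theorem 2.**

Identify $\Delta(K)$ with $[0,1]$ and put $\varepsilon=e(\sigma)$. For each finite nonempty $L\subseteq A$, let
$$J_L=\Big[\min_{l\in L}\sigma[l]-\tfrac\varepsilon2,\ \max_{l\in L}\sigma[l]+\tfrac\varepsilon2\Big].$$
For $r\in S^*$, let $J(r)$ be the intersection of $[0,1]$ with the intervals $J_L$, over all cuts $L\subseteq A$ of $r$.

We first check that $J(r)$ is nonempty. Let $L,L'\subseteq A$ be cuts of $r$. Some $l\in L$ and $l'\in L'$ lie on a common path, say with $l\preceq l'$. No member of $L'$ strictly precedes $l$, since it would also strictly precede $l'$. The members of $L'$ that extend or equal $l$ therefore form a cut of $l$. So $\sigma[l]$ is within $\varepsilon$ of $\operatorname{Conv}\sigma(L')$, and $J_L$ meets $J_{L'}$. Each $J_L$ also meets $[0,1]$. Pairwise intersecting compact intervals have a common point, so $J(r)$ is a nonempty compact interval.

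Next, let $p\in J(r)$. We claim that $\max J(rs)\ge p$ for some $s\in S$. Otherwise, each $rs$ has a cut $L_s\subseteq A$ with $\max J_{L_s}<p$. The union $L$ of these cuts is a cut of $r$ with $p\notin J_L$, a contradiction. Symmetrically, $\min J(rs')\le p$ for some $s'\in S$.

Choose $\tau[\varnothing]\in J(\varnothing)$, and recursively let $\tau[rs]$ be the point of $J(rs)$ nearest to $\tau[r]$. By the previous paragraph, $\tau[rs']\le\tau[r]\le\tau[rs]$ for some $s$ and $s'$. Thus $\tau$ is sound, and $d(\tau)=0$ by the Corollary. For $r\in A$, the cut $\{r\}$ gives $|\tau[r]-\sigma[r]|\le\varepsilon/2$. Hence $d(\sigma)\le\varepsilon/2$. The reverse inequality is part 1 of Theorem 1. ■

**Proof of Lemma 4.**

Restricting a rule cannot increase its violation, so we verify the condition of Lemma 2 for the complete rule. Fix $u\in U$ and a history. If its position is terminal, any path will do. Otherwise, by (a), some signal lowers the value of $u$ by at most $\beta$. Take that signal.

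- If the new position is terminal, continue arbitrarily.
- If the new position has the same list $b$ as the old one, alternate between the two positions forever.
- Otherwise, the new position is a running position $(b',0)$. Take a second signal that lowers $u$ by at most $\beta$. Since $n\ge2$, the list is still $b'$. Alternate between the last two positions forever.

In each case, $u$ never falls more than $2\beta$ below its initial value. Thus $e(\sigma)\le2\beta$.

Now let $\mu$ be a positive theory whose posteriors are within $\delta\le1/(16n)$ of $\sigma$. We must show that $\delta\ge\beta mn^2/4$. Sending all states outside $K_m$ to $o$ leaves $\sigma$ unchanged and does not increase distances, so we may assume that $K=K_m$.

Let $M_j$ be the posterior after $j$ signals, and put $t=128mn^2$. Lemma 3 with the uniform $\pi$ gives
$$\mathbb E\sum_{j<t}\|M_{j+1}-M_j\|^2\le\tfrac12\log(2^m+1)\le m.$$
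Suppose the position is still running at time $t$. By (b), each of the $t$ increments then has norm at least $1/(4n)-2\delta\ge1/(8n)$, so the sum is at least $2m$. By Markov's inequality, the position at time $t$ is terminal with probability at least $1/2$. Using (c),
$$\delta\ge M_0(\star)=\mathbb E\,M_t(\star)\ge\tfrac12\beta mn^2-\delta.$$
Hence $\delta\ge\beta mn^2/4$. ■

**Proof of Theorem 3.**

*Upper bound.* We always have $d(\sigma)\le1$, and Theorem 1 handles the third term of $\Psi$. It remains to show that $d(\sigma)\le T\varepsilon$ for finite $T$. For $|h|<T$, choose $\lambda_h\in\Delta(S)$ with
$$\Big\|\sigma[h]-\sum_s\lambda_h(s)\,\sigma[hs]\Big\|\le\varepsilon.$$
Let $\tau$ agree with $\sigma$ at length $T$ and stay constant along each path afterward. For $|h|<T$, set $\tau[h]=\sum_s\lambda_h(s)\tau[hs]$. Backward induction gives $\|\tau[h]-\sigma[h]\|\le(T-|h|)\varepsilon$. Since $\tau$ is sound, $d(\tau)=0$, and so $d(\sigma)\le T\varepsilon$.

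*Lower bound.* Let $\bar m=\lfloor\log_2(|K|-1)\rfloor\ge1$, with $\bar m=\infty$ if $K$ is infinite. Put
$$\psi=\min\{1,\ T\varepsilon,\ (\varepsilon\bar m)^{1/3}\},\qquad q=\frac{\psi}{128\,\varepsilon}.$$
Since $\log|K|\le(\bar m+1)\log2\le1.39\,\bar m$, we have $\Psi\le1.12\,\psi$. It is enough to find a rule with $e(\sigma)\le\varepsilon$ and $d(\sigma)\ge\psi/2304$.

Suppose $q<4$. Let $\sigma$ take one value at the empty history and a second value, at distance $\varepsilon$ from the first, everywhere else. Then $e(\sigma)=\varepsilon$ and $d(\sigma)\ge\varepsilon/2\ge\psi/1024$.

Suppose $q\ge4$. Set
$$\beta=\varepsilon/2,\qquad m=\min\{\bar m,\lfloor q/4\rfloor\},\qquad n=\big\lfloor\sqrt{q/m}\big\rfloor.$$
Then $m\ge1$, $n\ge2$ and $4q/9\le mn^2\le q$. It follows that
$$2^m+1\le|K|,\qquad\beta mn^2\le\psi/256\le1/2,\qquad128mn^2\le\psi/\varepsilon\le T.$$
So Lemma 4 applies, and its rule has $e(\sigma)\le\varepsilon$.

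We bound the two terms in that lemma. First, $\beta mn^2/4\ge\varepsilon q/18=\psi/2304$. Second, if $m=\bar m$, then $\psi^3\le\varepsilon m$ gives $n^2\le\psi/(128\varepsilon m)\le\psi^{-2}$. If instead $m=\lfloor q/4\rfloor$, then $q/m<8$ and $n=2$. In both cases $n\le2/\psi$, so $1/(16n)\ge\psi/32$. Hence $d(\sigma)\ge\psi/2304$. ■

**Proof of Theorem 4.**

*Sufficiency.* We use the Bartle–Dunford–Schwartz theorem in the following form (Diestel and Uhl, 1977, Proposition I.1.17 and Theorem I.2.4).

**Proposition (Control Measure)** *If $C\subseteq\Delta(K)$ satisfies (9), there is $\pi\in\Delta(K)$ such that $\sup_{p\in C}p(B)\to0$ as $\pi(B)\to0$.*

Each $p\in C$ then has a density $f_p$ with respect to $\pi$. Fix $\gamma>0$. Since $\pi(f_p>R)\le1/R$, we can choose $R$ so that $p(f_p>R)\le\gamma$ for all $p\in C$.

Let $\Phi(z)=1/(1+z)$. For $p,q\in C$, define
$$G(q,p)=\int\big[\Phi(f_q)-\Phi(f_p)-\Phi'(f_p)(f_q-f_p)\big]\,d\pi=\int\frac{(f_q-f_p)^2}{(1+f_p)^2(1+f_q)}\,d\pi.$$
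The integral of $|f_q-f_p|$ over the set where $\max\{f_p,f_q\}>R$ is at most $p(f_p>R)+q(f_q>R)\le2\gamma$. Over the complement, it is at most $\big((1+R)^3G(q,p)\big)^{1/2}$ by the Cauchy–Schwarz inequality. Therefore
$$\big(\|q-p\|-\gamma\big)_+^2\le\tfrac14(1+R)^3\,G(q,p).$$

Along a finite martingale in $C$, the terms involving $\Phi'$ have mean zero and the other terms telescope. Since $0\le\Phi\le1$, this gives $\mathbb E\sum_{j<t}G(M_{j+1},M_j)\le1$. Thus (2) holds with $V=(1+R)^3/4$ for every rule with values in $C$. Given $\delta>0$, choose $\gamma$ small, then $N$ large, and then $\varepsilon$ small, so that the right side of (3) is at most $\delta$ whenever $e(\sigma)\le\varepsilon$.

*Necessity.* Suppose (9) fails. Then there are $\gamma>0$, disjoint Borel sets $B_i$, and beliefs $p_i\in C$ with $p_i(B_i)\ge\gamma$ for all $i$. Fix $m$ and let $k=2^m+1$.

Over the first $w$ indices, $\sum_{i\ne j}p_i(B_j)\le w$. Over a uniformly random subset of $k$ of these indices, the corresponding sum has mean at most $k(k-1)/(w-1)$. Taking $w$ large, we find $k$ indices for which
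$$\sum_{i\ne j}p_i(B_j)\le\gamma/2.$$
Label them by the elements of $K_m$.

View $\mathbb R^{K_m}$ as the space of signed measures on $K_m$, and define linear maps
$$Pz=\sum_iz_ip_i,\qquad H\nu=\big(\nu(B_j)\big)_{j\in K_m}.$$
Both have norm at most one. Moreover,
$$\sum_j|(HPz)_j|\ge\sum_j|z_j|\,p_j(B_j)-\sum_{i\ne j}|z_i|\,p_i(B_j)\ge\frac\gamma2\sum_j|z_j|.$$
So $HP$ is invertible, and $W=(HP)^{-1}H$ satisfies $WP=\mathrm{id}$ and $\|W\|\le2/\gamma$.

Let $\tau=\sigma_{m,2,1/(8m)}$ and $\sigma=P\circ\tau$. The rule $\sigma$ takes values in $C$, by convexity. By Lemma 4, $e(\sigma)\le e(\tau)\le1/(4m)$.

Suppose a positive theory has posteriors $M_j$ within $\gamma/64$ of $\sigma$. Then $WM_j$ is a bounded martingale in $\mathbb R^{K_m}$ that stays within $1/32$ of $\tau$. It converges almost surely and in mean. By (b), its increments have norm at least $1/8-1/16$ while the position is running. A terminal position is therefore reached almost surely.

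Each coordinate of $WM_j$ is within $1/16$ of the corresponding coordinate of $\tau$. By (c), the $\star$-coordinate starts at no more than $1/16$ and converges to at least $1/2-1/16$. This contradicts the constancy of its mean.

Hence $d(\sigma)\ge\gamma/64$ while $e(\sigma)\le1/(4m)$. Since $m$ is arbitrary, the test is not robust on $C$. ■
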